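# Mixed-Type and Gaussian Responses Carry Comparable Information in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mixed-type multivariate regression, $q$ continuous and discrete responses are driven by a latent Gaussian vector with unknown mean and covariance matrix $\Sigma$. Existing contraction theory for the joint posterior bounds the eigenvalues of $\Sigma$, which excludes factors acting on many responses. We show that no spectral condition is needed. For any mixture of Gaussian, Poisson, negative binomial and binomial (two or more trials) responses, the Fisher information and the total variation distance between two parameter values are within constant factors of what they would be if every response were Gaussian. The constants depend only on the response types and on the second moments of the individual latent coordinates at one of the two parameter values. Bernoulli responses are covered under two further conditions, neither of which can be dropped. The comparison is false for the probit link. As consequences, estimation rates transfer from Gaussian to mixed-type responses over general parameter classes, and global-local shrinkage posteriors contract in the Gaussian information metric when the numbers of covariates and responses both diverge.

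**MSC:** Primary 62B15, 62F15; secondary 62H12, 62J12.

**Keywords:** Fisher information, latent Gaussian model, mixed responses, pervasive factors, posterior contraction, total variation.

## 1 Introduction

### 1.1 Motivation

A standard way to analyze counts, binary outcomes and continuous measurements together is to let each depend on one coordinate of a latent Gaussian vector. The mean of this vector carries the covariate effects, and its covariance matrix $\Sigma$ carries the dependence. Wang, Bai and Huang [19] combined such a model with global-local shrinkage priors under the name Mt-MBSP. For a fixed number $q$ of responses, they gave the contraction rate familiar from Gaussian regression. They left growing $q$ as an open problem, with microbiome studies as the intended application.

Behind that problem is a more basic one. How much information about the mean and $\Sigma$ is lost because responses are discrete? For fixed $q$, the loss is bounded wherever the Fisher information is nonsingular. For large $q$, the likelihood is a $q$-dimensional integral, and the loss might grow with $q$.

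The difficult case is a common one. Sequencing depth, batch and site affect all responses at once, so $\Sigma$ has eigenvalues of order $q$. With Gaussian responses, linear contrasts remove these effects exactly. With discrete responses, the effects pass through a different nonlinear function in each coordinate, and the same contrasts no longer remove them.

### 1.2 Related works

Posterior contraction for Gaussian responses with unknown covariance is studied in [16, 21]. For mixed responses, identifiability and estimation are treated in [8], and [19] keeps $q$ fixed. The closest work with growing $q$ is that of Ghosh and Deshpande [11]. They consider continuous and probit responses with $q=n^b$, $b<1/2$, and assume that the latent eigenvalues are bounded above and below. Chakraborty, Ou and Dunson [5] allow any $q$ in the probit model, but analyze one- and two-dimensional margins. Cui and Xu [6] develop likelihood asymptotics for latent factor models with many responses.

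For fully observed Gaussian vectors, Devroye, Mehrabian and Reddad [7], following [1], determined the total variation distance up to universal constants. Our main theorem is the counterpart for Gaussian vectors seen through mixed-type responses. To our knowledge, no such comparison was available for covariance matrices with unrestricted spectrum, even for the Fisher information.

### 1.3 Our contributions

1. We prove that the mixed-type model and its Gaussian counterpart have comparable Fisher information in every direction of the mean and covariance (Theorem 1). The constants do not depend on $p$, $q$ or the spectrum of $\Sigma$.
2. We prove the corresponding global result for total variation and Hellinger distance (Theorem 2). One of the two parameter values is completely arbitrary.
3. We show that the extra conditions for Bernoulli responses cannot be dropped, and that the logistic link cannot be replaced by the probit link (Proposition 1).
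4. We transfer estimation rates from Gaussian to mixed-type responses over general parameter classes (Theorem 3). We also obtain a contraction rate for Mt-MBSP with large $p$ and large $q$ (Theorem 4).

Section 2 describes the model, Section 3 states the comparison results, and Section 4 gives their statistical consequences. Section 5 discusses limitations. The proofs are in Appendix A.

### 1.4 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms, and $\|\cdot\|_r$ for the $L^r$ norm of a random variable. The symbol $\preceq$ is the semidefinite order, and $V:V'$ is the sum of entrywise products of two tensors. Total variation distance is $\mathrm{TV}$, and $\mathrm H$ is the $L^2$ distance between root densities, so that $\mathrm{TV}\le \mathrm H$.

Unless stated otherwise, the positive constants $c,K$ and those implicit in $\lesssim$ and $\asymp$ depend only on the list of response types and on the number $M$ of Section 2.2. They may change from line to line.

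## 2 The mixed-type model

### 2.1 The joint model and its Gaussian counterpart

Let $x\sim N_p(0,\Gamma)$, where $\Gamma$ is arbitrary and $p=0$ is allowed. The parameter is $\vartheta=(a,B,\Sigma)$, with $a\in\mathbb R^q$, $B\in\mathbb R^{p\times q}$ and $\Sigma\succeq0$. The latent vector is
$$
\theta=\mu(x)+u,\qquad \mu(x)=a+B^\top x,\qquad u\sim N_q(0,\Sigma)\ \text{ independent of }x .
$$
Given $(x,\theta)$, the responses $y_1,\dots,y_q$ are independent with densities $p_k(y_k\mid\theta_k)$. With $\pi(\theta)=e^\theta/(1+e^\theta)$, each response is one of the following:

- Gaussian, $N(\theta_k,1)$;
- binomial with a known number of trials and success probability $\pi(\theta_k)$;
- negative binomial with known size $r>0$ and mass function $\binom{y+r-1}{y}\pi(\theta_k)^r\{1-\pi(\theta_k)\}^y$;
- Poisson with mean $e^{\theta_k}$.

The types, including the numbers of trials and the sizes, come from a fixed finite list. The first three appear in [19]. Let $\mathcal B$ be the set of Bernoulli coordinates, that is, the binomial ones with a single trial.

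Write $P_\vartheta$ for the law of $(x,y)$. Write $Q_\vartheta$ for this law when all responses are Gaussian, so that $y\mid x\sim N_q(\mu(x),\Sigma+I)$.

Fix a reference parameter $\vartheta_0$. A *direction* is a pair $(\delta,\Delta)$, where $\delta(x)$ is an affine $\mathbb R^q$-valued function and $\Delta$ is a symmetric matrix. Its Fisher information in the Gaussian model is
$$
\|(\delta,\Delta)\|_0^2=E\big|(\Sigma_0+I)^{-1/2}\delta(x)\big|^2+\tfrac12\big\|(\Sigma_0+I)^{-1/2}\Delta(\Sigma_0+I)^{-1/2}\big\|_F^2 .
$$
We set $d(\vartheta,\vartheta_0)=\|(\mu-\mu_0,\Sigma-\Sigma_0)\|_0$.

### 2.2 Assumptions

Fix $M\ge1$. The assumptions concern $\vartheta_0$ only.

**(A1)** $E\theta_k^2\le M$ for every $k$.

**(A2)** $\operatorname{Var}\mu_{0k}(x)\ge 1/M$ for every $k\in\mathcal B$.

**(A3)** $\operatorname{Cov}\big(u_{\mathcal B}\mid u_k+\zeta_k,\ k\notin\mathcal B\big)\preceq MI$, where $\zeta\sim N_q(0,I)$ is independent of $u$.

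Without Bernoulli responses, (A1) is the only assumption. It allows $\Sigma_0$ to be singular and to contain any number of factors of any strength, up to eigenvalues of order $q$.

Assumption (A2) is needed because the latent variance of a Bernoulli response is identified only through the shape of its regression curve; see [13], and [20] for related behavior near nonidentification. Assumption (A3) says that a factor acting on many Bernoulli responses must also be visible in the other responses. It holds whenever $\|\Sigma_0\|_{\rm op}\le M$. It also holds for the equicorrelated matrices in the simulations of [19], provided a fixed fraction of the responses are not Bernoulli.

## 3 Dimension-free comparison theory

### 3.1 Fisher information and total variation

Let $\mathcal I(\delta,\Delta)$ be the Fisher information of the mixed-type model at $\vartheta_0$ in the direction $(\delta,\Delta)$.

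**Theorem 1 (comparison of Fisher information).** *Suppose that (A1)–(A3) hold and that $\Sigma_0$ is nonsingular. Then for every direction,*
$$
c\,\|(\delta,\Delta)\|_0^2\le \mathcal I(\delta,\Delta)\le K\,\|(\delta,\Delta)\|_0^2 .
$$
*If $\Delta=0$, then (A2) and (A3) are not needed.*

The constants do not depend on the smallest eigenvalue of $\Sigma_0$. The inequality compares entire information matrices. Hence the efficiency bound for every smooth functional, with all other parameters unknown, is within a constant factor of its Gaussian value.

**Theorem 2 (comparison of distances).** *Suppose that $\vartheta_0$ satisfies (A1)–(A3). Then for every parameter $\vartheta$,*
$$
c\min\{1,d(\vartheta,\vartheta_0)\}\le \mathrm{TV}(P_\vartheta,P_{\vartheta_0})\le \mathrm H(P_\vartheta,P_{\vartheta_0})\le K\min\{1,d(\vartheta,\vartheta_0)\}.
$$
*In particular, $\mathrm{TV}(P_\vartheta,P_{\vartheta_0})\asymp\mathrm{TV}(Q_\vartheta,Q_{\vartheta_0})$. If $\Sigma=\Sigma_0$, then (A2) and (A3) are not needed.*

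**Remark 1.** When $\mathcal B$ is empty, the case $p=0$ applies at each design point separately. Theorem 2 therefore also covers arbitrary fixed designs with bounded true linear predictors.

**Remark 2.** To prove Theorem 1, we give the statistician an auxiliary noisy Gaussian observation of $u$, which removes the large eigenvalues. We then construct statistics that depend only weakly on this observation, and take it away again using the Brascamp–Lieb inequality. The central step is a differential equation that selects a separate noise level for each coordinate (Lemma A.3).

Conditioning on weak observations to reduce correlation is the idea behind pinning and stochastic localization [9, 14]. Our statistics are orthogonalized in the spirit of Neyman [15]. The fourth-moment argument and the reduction to a marginal in the proof of Theorem 2 follow the pattern of [7]. There one may first rotate the coordinates, which is impossible here.

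### 3.2 Failure of the comparison

**Proposition 1.** *The lower bound in Theorem 2 is false after any one of the following changes:*

*(i) (A2) is dropped;*

*(ii) (A3) is dropped;*

*(iii) the logistic link is replaced by the probit link, even if all responses are binomial with two trials and $\Sigma=\Sigma_0$.*

The logistic and probit links are often treated as interchangeable, and part (iii) separates them. The reciprocal of the information in one logistic response grows like $e^{|\theta|}$, which is integrable under every normal law. For the probit link it grows roughly like $e^{\theta^2/2}$. A single saturated group of responses can then hide a change that affects all groups.

## 4 Large $p$ and large $q$

### 4.1 Transfer of estimation rates

From now on the data are independent copies of $(x,y)$. Let $\mathrm H_Q(\vartheta,\vartheta')=\mathrm H(Q_\vartheta,Q_{\vartheta'})$.

**Theorem 3 (transfer of rates).** *There are constants $\rho_0$ and $K$ with the following property. Let $\Theta$ be any set of parameters satisfying (A1)–(A3) that can be covered by $e^n$ balls of $\mathrm H_Q$-radius $\rho_0$, and let $\varepsilon\ge n^{-1/2}$. Suppose that some estimator based on $n$ observations from $Q_\vartheta$ has $\mathrm H_Q$-error at most $\varepsilon$ with probability at least $1/2$, for all $\vartheta\in\Theta$. Then some estimator based on $\lceil Kn\rceil$ observations from $P_\vartheta$ has $\mathrm H_Q$-error at most $K\varepsilon$ with probability at least $1-e^{-n\varepsilon^2}$, for all $\vartheta\in\Theta$.*

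No logarithmic factor is lost. The class $\Theta$ may impose row sparsity, entrywise sparsity or low rank on $B$, and graphical, factor or spatial structure on $\Sigma$.

### 4.2 Posterior contraction rate

We use the global-local prior of [19] for the rows $b_j$ of $B$. The priors on $a$, $B$ and $\Sigma$ are independent, before the truncation described below.

**(B1)** $\Gamma_{jj}\le1$ for all $j$, the matrix $B_0$ has at most $s_0\ge1$ nonzero rows, and $\|B_0\|_F\le n$.

**(B2)** $a\sim N_q(0,I)$ and, independently over $j$, $b_j\mid\xi_j\sim N_q(0,\tau\xi_jI)$. Each $\xi_j$ has a fixed density $\xi^{-v-1}L(\xi)$, where $v>0$ and $L$ has a finite positive limit at infinity. The global parameter is $\tau=(pn^q)^{-A_0}$, with $A_0=9+6/\min(v,1)$.

**(B3)** One of the following holds.

- (a) $\Sigma\sim\mathcal{IW}(q,I)$ and $\Sigma_0\succeq I/M$. Put $D_\Sigma=q^2$.
- (b) $\Sigma=\Lambda\Lambda^\top+\operatorname{diag}(\psi)$, where $\Lambda\in\mathbb R^{q\times q_0}$ has independent $N(0,1)$ entries and $\psi$ has independent standard exponential entries. The true $\Sigma_0$ has this form, with $\psi_0\ge0$. Put $D_\Sigma=q(q_0+1)$.

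The prior is truncated to the set $\{|a|+\|B\|_F\le n^2,\ n^{-4}I\preceq\Sigma\preceq n^2I\}$. Condition (B2) includes the horseshoe.

**Theorem 4 (posterior contraction rate).** *Assume (A1)–(A3) and (B1)–(B3), and suppose that*
$$
\varepsilon_n^2=\frac{s_0\log p+(s_0q+D_\Sigma)\log n}{n}\longrightarrow0 .
$$
*Then, for a constant $K$ that also depends on the density of $\xi_j$,*
$$
E_{\vartheta_0}\,\Pi\big(d(\vartheta,\vartheta_0)>K\varepsilon_n\ \big|\ \text{data}\big)\longrightarrow0 .
$$

Up to logarithms, $n\varepsilon_n^2$ counts the free parameters and the cost of locating the nonzero rows. It contains no factor of $\|\Sigma_0\|_{\rm op}$, which may be of order $q$. In case (b), with $s_0$ and $q_0$ bounded, any $q=o(n/\log n)$ is allowed, and nothing is assumed about the strength or separation of the factors.

## 5 Discussion

Under (A1)–(A3), the response type affects the information about a latent Gaussian model only through constants. The difficulty of a high-dimensional mixed-type problem can therefore be read from a model with an explicit likelihood.

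The results have limits. The constants grow quickly with $M$, and some come from compactness arguments. Dispersion parameters are taken as known, and we make no claim about computation. Theorem 2 saturates at distance one, so Theorem 4 does not address $q\gg n$.

Finally, Proposition 1(ii) shows that purely Bernoulli data with pervasive factors have a different geometry from Gaussian data. Describing that geometry remains open.

## Appendix A: Proofs

### A.1 Preliminary lemmas

We use five standard facts.

- **Hypercontractivity** [12]. For polynomials of bounded degree in Gaussian variables, each $L^r$ norm with $2\le r<\infty$ is comparable to the $L^2$ norm, uniformly in the dimension.
- **Gaussian Poincaré inequality** [17]. If $e\sim N(0,C)$, then $\|Y(e)-EY(e)\|_4\lesssim\big\||C^{1/2}\nabla Y(e)|\big\|_4$.
- **Burkholder's inequality** [4]. Martingale differences satisfy $\|\sum_kX_k\|_4^2\lesssim\sum_k\|X_k\|_4^2$.
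- **Brascamp–Lieb inequality** [3]. Under a density $e^{-V}$ with $\nabla^2V\succ0$, $\operatorname{Var}Y\le E[\nabla Y^\top(\nabla^2V)^{-1}\nabla Y]$.
- **Price's formula** [18]. For jointly normal $(\theta_1,\theta_2)$, the derivative of $Eg_1(\theta_1)g_2(\theta_2)$ with respect to their covariance is $Eg_1'(\theta_1)g_2'(\theta_2)$.

**Lemma A.1.** *Each response type has the following properties.*

*(i) $-\partial_\theta^2\log p_k(y\mid\theta)\ge ce^{-|\theta|}$.*

*(ii) For $1\le i\le4$, the variable $\partial_\theta^ip_k/p_k$ has mean zero and fourth moment at most $Ke^{K|\theta|}$, given $\theta$.*

*(iii) There is a statistic $s_1(y)\in[0,1]$ whose mean $g_1(\theta)$ has bounded derivatives of every order and satisfies $g_1'\ge ce^{-K|\theta|}$.*

*(iv) If the type is not Bernoulli, there is a second statistic $s_2(y)\in[0,1]$, whose mean $g_2$ has bounded derivatives of every order, with the following property. For $\bar g_i(m)=Eg_i(m+\sqrt v\,\zeta)$ and $\zeta\sim N(0,1)$,*
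$$
W(m,v):=\bar g_1'\bar g_2''-\bar g_2'\bar g_1''\ne0\qquad(m\in\mathbb R,\ v\ge0).
$$

*Proof.* Part (i) is a direct calculation. For (ii), $\partial_\theta^ip_k/p_k$ is a polynomial in $y$ whose coefficients, like the moments of $y$, are at most $Ke^{K|\theta|}$. For (iii) and (iv), use the following statistics, where $\lambda=e^\theta$.

| Type | $s_1$ | $s_2$ | $g_1$ | $g_2'/g_1'$ |
|---|---|---|---|---|
| Binomial, $l$ trials | $y/l$ | $\frac{y(y-1)}{l(l-1)}$ | $\pi$ | $2\pi$ |
| Negative binomial | $1\{y=0\}$ | $1\{y=1\}$ | $\pi^r$ | $r-(r+1)\pi$ |
| Poisson | $\frac y{y+1}$ | $1\{y>0\}$ | $1-\int_0^1e^{-\lambda z}dz$ | $1\big/\int_0^1ze^{\lambda(1-z)}dz$ |

Part (iii) follows from the formulas for $g_1$. In each case $\rho=g_2'/g_1'$ has a nowhere vanishing derivative. Since $W=(\bar g_1')^2(\bar g_2'/\bar g_1')'$, this gives (iv) for $v=0$.

For $v>0$, the ratio $\bar g_2'/\bar g_1'$ is the mean of $\rho(\theta)$ under the density proportional to $g_1'(\theta)e^{-(\theta-m)^2/(2v)}$. Its derivative in $m$ is $\operatorname{Cov}(\rho(\theta),\theta)/v$, which is nonzero because $\rho$ is strictly monotone.

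For a Gaussian response take $s_1=\pi(y)$ and $s_2=\pi(y)^2$. This is the binomial case with $v$ replaced by $v+1$. ∎

Let $p(y\mid\theta)=\prod_kp_k(y_k\mid\theta_k)$, and let $p_{\mu,\Sigma}(y)$ be its average over $\theta\sim N(\mu,\Sigma)$. For a tensor $V$, let $\|V\|_\Sigma$ be its Frobenius norm after $(\Sigma+I)^{-1/2}$ is applied along each index.

**Lemma A.2.** *Assume (A1), and let $V$ be a tensor of order $i\le4$.*

*(a) If the entries of $V$ are polynomials of bounded degree in Gaussian variables, and $V$ is independent of $y$ given $\theta$, then*
$$
\|V:\nabla_\theta^ip(y\mid\theta)/p(y\mid\theta)\|_4^2\lesssim E\|V\|_F^2 .
$$

*(b) If the entries of $V$ are polynomials of degree at most two in $x$, then, with $\mu=\mu(x)$,*
$$
\|V:\nabla_\mu^ip_{\mu,\Sigma}(y)/p_{\mu,\Sigma}(y)\|_4^2\lesssim E\|V\|_\Sigma^2 .
$$

*Proof.* (a) Split the sum according to which indices coincide and how the distinct ones are ordered. Given $\theta$ and $V$, each part is a multilinear form in the independent centered variables of Lemma A.1(ii). By repeated use of Burkholder's inequality, its squared conditional $L^4$ norm is at most
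$$
K\sum V_{k_1\dots k_i}^2\,e^{K(|\theta_{k_1}|+\dots+|\theta_{k_i}|)} .
$$
Now apply the inequalities of Minkowski and Hölder, followed by hypercontractivity.

(b) We may take $V$ symmetric. For $v\in\mathbb R^q$ put $\alpha=\Sigma^{1/2}(\Sigma+I)^{-1}v$ and $\beta=(\Sigma+I)^{-1}v$. Then $|\alpha|^2+|\beta|^2=v^\top(\Sigma+I)^{-1}v$, and
$$
p_{\mu+v,\Sigma}(y)=\int p(y\mid\mu+\Sigma^{1/2}z+\beta)\,N(dz;\alpha,I).
$$
Differentiate at $v=0$. The variable in (b) is then the conditional expectation, given $(x,y)$, of
$$
\sum_{l=0}^i\binom il\,V^{(l)}:\big\{\mathrm{He}_l(z)\otimes\nabla_\theta^{i-l}p(y\mid\theta)/p(y\mid\theta)\big\}.
$$
Here $\mathrm{He}_l$ is the Hermite tensor, and $V^{(l)}$ is obtained by applying $v\mapsto\alpha$ along $l$ indices and $v\mapsto\beta$ along the others. Thus $\|V^{(l)}\|_F\le\|V\|_\Sigma$. Apply (a) to the tensors obtained by contracting $V^{(l)}$ with $\mathrm{He}_l(z)$. ∎

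### A.2 Proof of Theorem 1

We drop the subscript $0$ and write $d=\|(\delta,\Delta)\|_0$, which we may assume positive. Put $\Omega=\Sigma^{-1}$, $A=\frac12\Omega\Delta\Omega$ and $b=\Omega\delta(x)$. The score of the latent vector is
$$
f=b^\top u+u^\top Au-\operatorname{tr}(A\Sigma).
$$
The observed score is $F=E[f\mid x,y]$, and $\mathcal I=EF^2$. By the heat equation, also $F=\mathcal Lp_{\mu,\Sigma}/p_{\mu,\Sigma}$, where $\mathcal L=\delta\cdot\nabla_\mu+\frac12\Delta:\nabla_\mu^2$. Lemma A.2(b) gives $\|F\|_4\lesssim d$, which proves the upper bound. The lower bound takes six steps.

#### Step 1. An auxiliary Gaussian observation

Let $T=\operatorname{diag}(t_1,\dots,t_q)$ with $0<t_k\le1$, and let $\zeta\sim N_q(0,I)$ be independent of everything else. Define
$$
G=Tu+T^{1/2}\zeta,\quad \mathcal G=\sigma(x,G),\quad C=(\Omega+T)^{-1},\quad \hat u=CG,\quad m=\mu(x)+\hat u .
$$
Then $e=\theta-m\sim N(0,C)$ is independent of $\mathcal G$. Put
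$$
w=CAC,\qquad\eta=Cb,\qquad h=\eta+2wG,\qquad \gamma_k=(CTC)_{kk}=\sum_jt_jC_{jk}^2 .
$$
Since $C\preceq T^{-1}$ and $C\preceq\Sigma$, we have $CTC\preceq C$ and $\gamma_k\le C_{kk}\le M$.

The conditional mean of the latent score is
$$
f_0=E[f\mid\mathcal G]=\eta^\top G+G^\top wG-E\,G^\top wG .
$$
For a smooth function $Y$ of $e$, possibly depending on $\mathcal G$, Gaussian integration by parts gives
$$
E[(f-f_0)Y\mid\mathcal G]=E[h\cdot\nabla_eY+w:\nabla_e^2Y\mid\mathcal G].\tag{A.1}
$$
Define
$$
U=Ef_0^2,\qquad D^2=\sum_kt_kw_{kk}^2,\qquad N^2=U+D^2,\qquad\omega_k=t_k(Eh_k^2+w_{kk}^2).
$$
With $\Xi=\operatorname{Cov}G=T+T\Sigma T\succeq T$, we have $U=E\eta^\top\Xi\eta+2\operatorname{tr}(w\Xi w\Xi)$ and $Eh_k^2=E\eta_k^2+4(w\Xi w)_{kk}$. Hence
$$
2\sum_{j,k}t_jt_kw_{jk}^2\le U,\qquad4(wTw)_{kk}\le Eh_k^2,\qquad\sum_kt_kEh_k^2\le2U.\tag{A.2}
$$
Moreover,
$$
(\min_kt_k)^2d^2\le U\le d^2,\qquad \partial U/\partial t_k=Eh_k^2.\tag{A.3}
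$$
The first claim holds because $U$ is the Fisher information of $N(\mu(x),\Sigma+T^{-1})$ in the direction $(\delta,\Delta)$. For the second, differentiate $U=Eb^\top(\Sigma-C)b+2\operatorname{tr}[\{A(\Sigma-C)\}^2]$, and use $h=C(b+2A\hat u)$ and $\operatorname{Cov}\hat u=\Sigma-C$.

#### Step 2. Choice of the noise levels

**Lemma A.3.** *For every $\kappa\in(0,1)$ there is a choice of $T$ such that*

*(i) $\min_kt_k\ge c(\kappa,M)>0$;*

*(ii) $\sum_k\gamma_k\omega_k\le6e^M\kappa N^2$;*

*(iii) if (A3) holds, then $t_k\|C\|_{\rm op}\le(M+1)\kappa$ for all $k\in\mathcal B$.*

*Proof.* Let $T$ evolve in time $\sigma\ge0$ according to
$$
\dot t_k=-c_kt_k,\qquad c_k=1+\gamma_k/\kappa .
$$
Start from $t_k(0)=1$ for $k\notin\mathcal B$ and $t_k(0)=\kappa e^{-M/\kappa}$ for $k\in\mathcal B$. The $c_k$ are bounded, so the solution exists for all times.

We have $\dot C=C\operatorname{diag}(c_jt_j)C$, so $\dot C_{kk}=\sum_jc_jt_jC_{jk}^2\ge\gamma_k$. As $C_{kk}\le M$, it follows that $\int_0^\infty\gamma_k\,d\sigma\le M$. Therefore
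$$
t_k(0)e^{-\sigma-M/\kappa}\le t_k(\sigma)\le t_k(0)e^{-\sigma}.\tag{A.4}
$$

Consider the potential
$$
\Psi=2U+\sum_ke^{-C_{kk}}t_kw_{kk}^2\le2N^2 .
$$
Since $\dot w_{kk}=2\sum_jc_jt_jC_{jk}w_{jk}$, the Cauchy–Schwarz inequality gives
$$
2w_{kk}\dot w_{kk}\le\dot C_{kk}w_{kk}^2+4\sum_jc_jt_jw_{jk}^2 .
$$
The first term on the right is cancelled by the derivative of $e^{-C_{kk}}$. Using (A.2) and (A.3), we obtain
$$
\dot\Psi\le-2\sum_kc_kt_kEh_k^2-e^{-M}\sum_kc_kt_kw_{kk}^2+4\sum_jc_jt_j(wTw)_{jj}\le-\frac{e^{-M}}\kappa\sum_k\gamma_k\omega_k .
$$

If (ii) fails throughout $[0,\sigma_1]$, then $\dot\Psi\le-3\Psi$ there, so $\Psi(\sigma_1)\le e^{-3\sigma_1}\Psi(0)$. But (A.2)–(A.4) give $\Psi(0)\le K(\kappa,M)d^2$ and $\Psi(\sigma_1)\ge c(\kappa,M)e^{-2\sigma_1}d^2$. So (ii) holds at some time bounded in terms of $\kappa$ and $M$. At that time (i) follows from (A.4).

For (iii), let $J$ be the coordinate projection on $\mathcal B^c$. The matrix $(\Omega+J)^{-1}$ is the covariance of $u$ under the conditioning in (A3). Its two diagonal blocks have norms at most $M$ and $1$, so its norm is at most $M+1$. By (A.4), $C\preceq e^{\sigma+M/\kappa}(\Omega+J)^{-1}$, while $t_k\le\kappa e^{-\sigma-M/\kappa}$ on $\mathcal B$. ∎

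Fix this $T$. The implicit constants in Steps 3–6 do not depend on $\kappa$ or $T$.

#### Step 3. Removing the auxiliary observation

Let $\epsilon_k,\epsilon_k'$ be independent Bernoulli$(t_k)$ variables, independent of everything else. Let $S,S'$ be the sets they indicate, and let
$$
\mathcal O=\sigma(x,S,S',y_{S\cup S'}).
$$
Define a norm by $\|Y\|_*^2=\|E[Y^2\mid\mathcal G,\theta]\|_2$, so that $\|Y\|_2\le\|Y\|_*$. Let $\mathcal E$ be the list of the $2q$ columns of $CT^{1/2}$ and $CTCT^{1/2}$. Since $T^{1/2}CT^{1/2}\preceq I$,
$$
\sum_{\ell\in\mathcal E}\ell\ell^\top\preceq2CTC,\qquad\text{so}\qquad\sum_{\ell\in\mathcal E}\ell_k^2\le2\gamma_k.\tag{A.5}
$$

**Lemma A.4.** *Let $Z$ be a square-integrable function of $(x,S,y_S,m)$ that is smooth in $m$, and write $\partial_\ell Z=\ell\cdot\nabla_mZ$. Then*
$$
|E fZ|\le\mathcal I^{1/2}\|Z\|_2+KN\Big(\sum_{\ell\in\mathcal E}\|\partial_\ell Z\|_*^2\Big)^{1/2}.
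$$

*Proof.* Split $Z$ into $E[Z\mid\mathcal O]$ and the remainder. Since $\|E[f\mid\mathcal O]\|_2\le\mathcal I^{1/2}$,
$$
|EfZ|\le\mathcal I^{1/2}\|Z\|_2+\|E[f\mid\mathcal G,\mathcal O]\|_2\,\{E\operatorname{Var}(Z\mid\mathcal O)\}^{1/2}.
$$

*The first factor.* Let $R=S\cup S'$ and $p_R=\prod_{k\in R}p_k(y_k\mid\theta_k)$. Bayes' formula and (A.1) give
$$
E[f-f_0\mid\mathcal G,\mathcal O]=E\big[(h\cdot\nabla p_R+w:\nabla^2p_R)/p_R\ \big|\ \mathcal G,\mathcal O\big].
$$
Apply Lemma A.2(a) to the coordinates in $R$, and average over $R$. By (A.2),
$$
\|E[f\mid\mathcal G,\mathcal O]\|_2^2\lesssim U+\sum_kt_kEh_k^2+\sum_{j\ne k}t_jt_kw_{jk}^2+D^2\lesssim N^2 .
$$

*The second factor.* By Lemma A.1(i), the negative log-density of $(u,\zeta)$ given $\mathcal O$ has Hessian at least $\operatorname{diag}(\Omega+\Upsilon,I)$, where $\Upsilon=\operatorname{diag}(c\epsilon_k'e^{-|\theta_k|})$. Put $v=\nabla_mZ$ and $z=TCv$. Since $m=\mu(x)+CTu+CT^{1/2}\zeta$, the Brascamp–Lieb inequality gives
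$$
E\operatorname{Var}(Z\mid\mathcal O)\le E\,v^\top CTCv+E\,z^\top(\Omega+\Upsilon)^{-1}z .
$$
For any vector $\alpha$ supported on $S'$,
$$
z^\top(\Omega+\Upsilon)^{-1}z\le(z-\alpha)^\top\Sigma(z-\alpha)+\sum_{k\in S'}\alpha_k^2/\Upsilon_{kk}.
$$
Take $\alpha_k=\epsilon_k'(Cz)_k$ and average over $S'$, which is independent of $(z,\theta)$. The mean of $z-\alpha$ is $z-TCz=\Omega Cz$. So the average is at most
$$
z^\top C\Omega Cz+K\sum_ke^{|\theta_k|}t_k(CTCv)_k^2 .
$$
Finally, $z^\top C\Omega Cz\le z^\top Cz\le v^\top CTCv$, and $E[e^{|\theta_k|}Y^2]\lesssim\|Y\|_*^2$ for every $Y$. Thus $E\operatorname{Var}(Z\mid\mathcal O)\lesssim\sum_{\ell\in\mathcal E}\|\partial_\ell Z\|_*^2$. ∎

#### Step 4. Moment bounds

Let $s_{ki}$, $g_{ki}$, $\bar g_{ki}$ and $W_k$ be the objects of Lemma A.1 for coordinate $k$, with $v=C_{kk}$. The functions $\bar g_{ki}$ and $W_k$ are evaluated at $m_k$. Put $s_{ki}^\circ=s_{ki}(y_k)-\bar g_{ki}$, which has mean zero given $\mathcal G$. We omit the index $i$ when $i=1$.

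Call a function of $(m_j,m_k)$ *tame* if its absolute value is at most $Ke^{K(|m_j|+|m_k|)}$. Tame functions have bounded moments, because $m_k$ is normal with $Em_k^2\le M$. By Lemma A.1(iii), $1/\bar g_k'$ is tame.

For $j\ne k$ let $\Phi_{jk}(m_j,m_k)=E[s_j^\circ s_k^\circ\mid\mathcal G]$. By Price's formula, $\Phi_{jk}$ and its derivatives of order at most two are $O(|C_{jk}|)$.

**Lemma A.5.** *(a) Let each of $(X_k)$ and $(\tilde X_k)$ be one of the sequences $(\epsilon_k-t_k)$, $(\epsilon_ks_{k1}^\circ)$, $(\epsilon_ks_{k2}^\circ)$, with $s_{k2}^\circ=0$ on $\mathcal B$. For $\mathcal G$-measurable coefficients,*
$$
\Big\|\sum_ka_kX_k\Big\|_*^2\lesssim\sum_kt_k\|a_k\|_4^2,
$$
$$
\Big\|\sum_{j\ne k}a_{jk}\big(X_j\tilde X_k-E[X_j\tilde X_k\mid\mathcal G]\big)\Big\|_*^2\lesssim\sum_{j\ne k}t_jt_k\|a_{jk}\|_4^2 .
$$

*(b) Let each $\rho_{jk}$ be a linear combination of $s_j^\circ s_k^\circ-\Phi_{jk}$, $C_{jk}s_j^\circ$ and $C_{jk}s_k^\circ$ with tame coefficients. For every $\ell\in\mathbb R^q$,*
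$$
\Big\|\sum_{j\ne k}\ell_jw_{jk}\epsilon_j\epsilon_k\rho_{jk}\Big\|_*^2\lesssim\sum_j\ell_j^2\omega_j .
$$

*Proof.* (a) Work conditionally on $\mathcal G$. Write $E[X_k\mid\mathcal G,\theta]=t_k\psi_k(e_k)$, where $\psi_k$ is centered and both $\psi_k$ and its derivative are bounded. Define $\tilde\psi_k$ likewise. Given $\theta$, the remainders $X_k-t_k\psi_k$ and $\tilde X_k-t_k\tilde\psi_k$ are centered, independent across $k$, and have variances at most $t_k$.

Since $C\preceq T^{-1}$, the Poincaré inequality gives, for every centered function $Y$ of $e$,
$$
\|Y\|_4^2\lesssim\sum_jt_j^{-1}\|\partial Y/\partial e_j\|_4^2.\tag{A.6}
$$
In particular, $\|\sum_kt_ka_k\psi_k\|_4^2\lesssim\sum_kt_ka_k^2$. With the variance bound on the remainders, this proves the conditional form of the first claim.

Let $Y$ be the quadratic form, and put
$$
\bar Y=E[Y\mid\mathcal G,\theta],\qquad Y_k=\sum_{j\ne k}t_ja_{jk}\psi_j,\qquad\tilde Y_j=\sum_{k\ne j}t_ka_{jk}\tilde\psi_k .
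$$
Expanding in the remainders gives
$$
E[Y^2\mid\mathcal G,\theta]\lesssim\bar Y^2+\sum_jt_j(Y_j^2+\tilde Y_j^2)+\sum_{j\ne k}t_jt_ka_{jk}^2 .
$$
Also $|\partial\bar Y/\partial e_j|\lesssim t_j(|Y_j|+|\tilde Y_j|)$. Apply (A.6) first to $\bar Y$, then to $Y_j$ and $\tilde Y_j$. The conditional $L^2$ norm of the last display is then $\lesssim\sum t_jt_ka_{jk}^2$. Minkowski's inequality over $\mathcal G$ completes the proof of both claims.

(b) Take $X_k=\epsilon_ks_k^\circ$ and $\tilde X_k=\epsilon_k-t_k$. Then
$$
\epsilon_j\epsilon_k(s_j^\circ s_k^\circ-\Phi_{jk})=X_jX_k-E[X_jX_k\mid\mathcal G]-\Phi_{jk}(\tilde X_j\tilde X_k+t_k\tilde X_j+t_j\tilde X_k),
$$
$$
\epsilon_j\epsilon_ks_j^\circ=X_j\tilde X_k+t_kX_j .
$$
By (a), the quadratic terms contribute $\lesssim\sum_j\ell_j^2t_j(wTw)_{jj}$.

Every linear term carries a factor $O(|C_{jk}|)$. By Cauchy–Schwarz, the resulting coefficients at indices $j$ and $k$ have squared $L^4$ norms of order at most
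$$
\ell_j^2\gamma_j(wTw)_{jj}\qquad\text{and}\qquad\gamma_k\sum_jt_j\ell_j^2w_{jk}^2,
$$
respectively. As $\gamma_k\le M$, the linear terms obey the same bound as the quadratic ones. Now use (A.2). ∎

Define the residuals $r_k=s_k^\circ/\bar g_k'$ and put $\varphi_k=\bar g_k''/\bar g_k'$. From now on, $\partial_k$ denotes $\partial/\partial m_k$ at fixed $y$. We have
$$
\partial_kr_k=-1-\varphi_kr_k,\qquad E[fr_k\mid\mathcal G]=h_k+w_{kk}\varphi_k,\tag{A.7}
$$
where the second identity is (A.1) applied to $E[r_k\mid\mathcal G,\theta]$.

#### Step 5. The diagonal of $w$

Let $Z_1=\sum_k\epsilon_kw_{kk}z_k$, with $z_k$ defined as follows.

For $k\notin\mathcal B$, take $z_k=W_k(\bar g_{k1}'s_{k2}^\circ-\bar g_{k2}'s_{k1}^\circ)$. By (A.1), $Efz_k=w_{kk}EW_k^2$. We have $EW_k^2\ge c$, because $W$ is continuous and nonzero on $\mathbb R\times[0,M]$ and $Em_k^2\le M$. The constant terms in $\partial_kz_k$ cancel, so $\partial_kz_k$ is a bounded linear combination of $s_{k1}^\circ$ and $s_{k2}^\circ$.

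For $k\in\mathcal B$, the function $\varphi_k$ is bounded because $|\pi''|\le\pi'$. It is not constant because $\bar g_k'$ is positive and integrable. So it is not affine, and it has a nonzero Hermite coefficient of degree at least two under the law of $m_k$.

By (A1) and (A2), the triple $(Em_k,\operatorname{Var}m_k,C_{kk})$ lies in a compact set on which $\operatorname{Var}m_k\ge1/M$. The Hermite coefficients are continuous in this triple. Hence there is a signed Hermite polynomial $\chi_k$ in the standardized $m_k$, of degree between $2$ and $K$, with $E\chi_k\varphi_k\ge c$. Since $(h_k,m_k)$ is jointly normal, $Eh_k\chi_k=0$. Take $z_k=\chi_kr_k$. By (A.7),
$$
Efz_k=w_{kk}E\chi_k\varphi_k,\qquad\partial_kz_k=-\chi_k+(\chi_k'-\chi_k\varphi_k)r_k .
$$

Altogether $EfZ_1\ge cD^2$, and $\|Z_1\|_2\lesssim D$ by Lemma A.5(a).

Put $V_k=t_kw_{kk}\chi_k$ on $\mathcal B$ and $V_k=0$ elsewhere. Then $\partial_\ell Z_1+\ell\cdot V$ is a sum of linear forms as in Lemma A.5(a), whose coefficients are $\ell_kw_{kk}$ times tame functions. By hypercontractivity, $\|\ell\cdot V\|_*=\|\ell\cdot V\|_4\lesssim\|\ell\cdot V\|_2$. So (A.5) and Lemma A.3 give
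$$
\sum_{\ell\in\mathcal E}\|\partial_\ell Z_1\|_*^2\lesssim\sum_k\gamma_k\omega_k+\|C\|_{\rm op}\sum_{k\in\mathcal B}t_k^2w_{kk}^2\lesssim\kappa N^2 .
$$
Lemma A.4 now yields
$$
D^2\lesssim\mathcal I^{1/2}N+\sqrt\kappa\,N^2.\tag{A.8}
$$
This is the only step that uses (A2) and (A3). If $\Delta=0$, then $D=0$ and (A.8) is trivial.

#### Step 6. The main statistic

Let
$$
Y=E[f_0\mid x,u]=\eta^\top Tu+u^\top TwTu-E\,u^\top TwTu,\qquad Y_0=E[Y\mid\mathcal G],
$$
and put $h^*=\eta+2wT\hat u$. We regard $Y_0$ and $h^*$ as functions of $(x,m)$. Then $\partial_jY_0=t_jh_j^*$ and $\|Y_0\|_2^2\le U$. Also $E(h_k^*)^2\le Eh_k^2$, because $\operatorname{Cov}(T\hat u)\preceq\Xi$.

Since $f$ is a function of $(x,u)$, we have $EfY=Eff_0=U$. By (A.1), this reads
$$
U=Ef_0Y_0+\sum_kt_kEh_kh_k^*+2\sum_{j,k}t_jt_kw_{jk}^2.\tag{A.9}
$$

We imitate $Y$ using the responses. For $j\ne k$ define
$$
r_{jk}=\frac{s_j^\circ s_k^\circ-\Phi_{jk}-(\partial_j\Phi_{jk})r_j-(\partial_k\Phi_{jk})r_k}{\bar g_j'\bar g_k'},
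$$
$$
\lambda_{jk}=\frac{E[g_j'(\theta_j)g_k'(\theta_k)\mid\mathcal G]}{\bar g_j'\bar g_k'}=1+\frac{\partial_j\partial_k\Phi_{jk}}{\bar g_j'\bar g_k'},\qquad
\nu_{jk}=\frac{\partial_j^2\Phi_{jk}-\varphi_j\partial_j\Phi_{jk}}{\bar g_j'\bar g_k'} .
$$
Both $\lambda_{jk}-1$ and $\nu_{jk}$ equal $C_{jk}$ times a tame function. Lemma A.1(iii) gives $E\lambda_{jk}\ge c$, and we may take $c\le1$.

Given $\mathcal G$, the function $E[r_{jk}\mid\mathcal G,\theta]$ of $e$ has mean zero and mean gradient zero. By (A.1) and direct differentiation,
$$
E[fr_{jk}\mid\mathcal G]=2w_{jk}\lambda_{jk}+w_{jj}\nu_{jk}+w_{kk}\nu_{kj},\qquad\partial_jr_{jk}=-r_k-\rho_{jk},\tag{A.10}
$$
where $\rho_{jk}=\varphi_jr_{jk}+\nu_{jk}r_j+(\lambda_{jk}-1)r_k$. Both $r_{jk}$ and $\rho_{jk}$ have the form required in Lemma A.5(b). Set
$$
Z_2=Y_0+\sum_k\epsilon_kr_kh_k^*+\sum_{j\ne k}\epsilon_j\epsilon_kw_{jk}r_{jk}.
$$
Lemma A.5 and (A.2) give $\|Z_2\|_2\lesssim N$.

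*Correlation with the score.* Combining (A.7), (A.9) and (A.10),
$$
\begin{aligned}
EfZ_2={}&\Big(U-2\sum_{j,k}t_jt_kw_{jk}^2\Big)+2\sum_{j\ne k}t_jt_kw_{jk}^2E\lambda_{jk}\\
&+\sum_kt_kw_{kk}E\varphi_kh_k^*+2\sum_{j\ne k}t_jt_kw_{jj}w_{jk}E\nu_{jk}.
\end{aligned}
$$
The bracket is nonnegative by (A.2), so the first line is at least $c(U-2D^2)$. The second line is $O(DN)$ by Cauchy–Schwarz, using $\sum_kt_k|w_{jk}C_{jk}|\le\{M(wTw)_{jj}\}^{1/2}$. Hence
$$
EfZ_2\ge cU-KDN .
$$

*Dependence on $m$.* By (A.7) and (A.10),
$$
\begin{aligned}
\partial_jZ_2={}&-(\epsilon_j-t_j)h_j^*+(2t_jw_{jj}-\varphi_jh_j^*)\epsilon_jr_j\\
&-2\sum_{k\ne j}w_{jk}(\epsilon_j-t_j)\epsilon_kr_k-2\sum_{k\ne j}w_{jk}\epsilon_j\epsilon_k\rho_{jk}.
\end{aligned}
$$
After multiplication by $\ell_j$ and summation over $j$, every term is covered by Lemma A.5. Thus $\|\partial_\ell Z_2\|_*^2\lesssim\sum_j\ell_j^2\omega_j$. By (A.5) and Lemma A.3(ii),
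$$
\sum_{\ell\in\mathcal E}\|\partial_\ell Z_2\|_*^2\lesssim\kappa N^2 .
$$

*Conclusion.* Lemma A.4 and $D\le N$ give
$$
N^2=U+D^2\le K\big(\mathcal I^{1/2}N+\sqrt\kappa N^2+DN\big).
$$
Use $KDN\le N^2/2+K^2D^2/2$ and then (A.8). This gives $N^2\lesssim\mathcal I^{1/2}N+\sqrt\kappa N^2$.

Choose $\kappa$ small enough to absorb the last term. The choice depends only on $M$ and the response types. By (A.3) and Lemma A.3(i), $\mathcal I\gtrsim N^2\ge U\gtrsim d^2$. ∎

### A.3 Proof of Theorem 2

Add $\varepsilon I$ to both covariance matrices and let $\varepsilon\downarrow0$. All quantities in the theorem are continuous in $\varepsilon$, so we may assume that $\Sigma_0$ is nonsingular. Put $\delta=\mu-\mu_0$, $\Delta=\Sigma-\Sigma_0$ and $d=d(\vartheta,\vartheta_0)$.

**Step 1. Small distances.** Let $d\le1/4$, and let $p_\sigma$, $0\le\sigma\le1$, be the density along the segment from $\vartheta_0$ to $\vartheta$. On this segment (A1) holds with a larger constant, and $\Sigma_\sigma+I\succeq(\Sigma_0+I)/2$.

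We have $\dot p_\sigma=\mathcal Lp_\sigma$ and $\ddot p_\sigma=\mathcal L^2p_\sigma$. The operator $\mathcal L^2$ involves the tensors $\delta\otimes\delta$, $\delta\otimes\Delta$ and $\Delta\otimes\Delta$. By Lemma A.2(b), with norms taken under $p_\sigma$,
$$
\|\dot p_\sigma/p_\sigma\|_4\lesssim d,\qquad\|\ddot p_\sigma/p_\sigma\|_4\lesssim d^2 .
$$
Integrating the first bound gives $\mathrm H\lesssim d$. Since $\mathrm H\le\sqrt2$, the upper bound follows for all $d$.

For $F=\dot p_0/p_0$, Hölder's inequality and Theorem 1 give $\|F\|_1\ge\|F\|_2^3/\|F\|_4^2\gtrsim d$. Taylor's formula then gives $2\,\mathrm{TV}\ge\|F\|_1-Kd^2$. So there is $d_0>0$ such that
$$
\mathrm{TV}\gtrsim d\quad\text{whenever }d\le d_0.\tag{A.11}
$$
Choose $d_0$ so that (A.11) also holds with $2M$ in place of $M$. It remains to show that $d>d_0$ implies $\mathrm{TV}\gtrsim1$.

**Step 2. Deleting responses.** Let $d_R$ be the distance $d$ for the submodel with responses in $R$. We claim that for any distinct $i,j,k\in R$,
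$$
d_R\le K_0\max(d_{R\setminus i},d_{R\setminus j},d_{R\setminus k}).\tag{A.12}
$$
Give $\mathbb R^q$ the inner product with matrix $\Sigma_0+I$, and regard $\delta(x)$ and $\Delta$ as a linear and a bilinear form. Then $d_R^2=E\|\delta\|^2+\frac12\|\Delta\|^2$, where the Hilbert–Schmidt norms are taken on the coordinate subspace $\mathbb R^R$. In particular, $d_R$ increases with $R$.

Let $\mathcal V=\mathbb R^{R\setminus\{j,k\}}$. Write the $j$th coordinate vector as $v_j+v_j^\perp$, with $v_j\in\mathcal V$ and $v_j^\perp\perp\mathcal V$, and do the same for $k$. All four vectors have norm at most $(M+1)^{1/2}$. The Gram matrix of $v_j^\perp,v_k^\perp$ is a Schur complement of a principal submatrix of $\Sigma_0+I$, so its eigenvalues lie in $[1,2M+2]$.

Up to constants, $d_R$ can therefore be computed from the entries of $\delta$ and $\Delta$ in an orthonormal basis of $\mathcal V$ extended by $v_j^\perp$ and $v_k^\perp$. All of these entries but one are jointly controlled by $d_{R\setminus j}$ and $d_{R\setminus k}$. The remaining entry is
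$$
\Delta(v_j^\perp,v_k^\perp)=\Delta_{jk}-\Delta(v_j,v_k+v_k^\perp)-\Delta(v_j^\perp,v_k).
$$
Its three terms are bounded by multiples of $d_{R\setminus i}$, $d_{R\setminus j}$ and $d_{R\setminus k}$, respectively. This proves (A.12).

Start with all responses. While $d_R>d_0$ and $|R|\ge3$, use (A.12) to delete one response so that $d_R$ falls by a factor of at most $K_0$. Choose $i,j,k$ in $\mathcal B$ as long as three Bernoulli responses remain.

Each resulting set either contains all non-Bernoulli responses or contains at most two Bernoulli ones. So each submodel satisfies (A1)–(A3) with constant $2M$. If the process stops with $d_0/K_0<d_R\le d_0$, then (A.11) applied to the submodel gives $\mathrm{TV}\gtrsim1$. Otherwise it stops with $|R|\le2$ and $d_R>d_0$.

**Step 3. At most two responses.** It suffices to show that, along any sequence of models with $q\le2$, $\mathrm{TV}\to0$ forces $d\to0$ along a subsequence.

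The two laws depend on $x$ through at most four linear functionals, so we may take $x\sim N_4(0,I)$. Pass to a subsequence along which the types are fixed, $\vartheta_0\to\vartheta_*$, and the law of $y$ given $x$ under $\vartheta$ converges to that under $\vartheta_*$ for almost every $x$. We show that $\vartheta\to\vartheta_*$.

*Non-Bernoulli coordinates.* Consider the event $\{y_k=1\}$, or $\{|y_k|\le1\}$ for a Gaussian response. Its probability given $\theta_k$ is positive and tends to zero as $|\theta_k|\to\infty$. Hence $(\mu_k(x),\Sigma_{kk})$ stays bounded for almost every $x$.

Take a limit point, and let $\Psi$ be the difference between its normal distribution function and the one under $\vartheta_*$. Equality of the means of $s_1$ and $s_2$ gives $\int g_1'\Psi=\int g_2'\Psi=0$. Suppose $\Psi\ne0$. Since $g_1'>0$, the function $\Psi$ changes sign. As a difference of normal distribution functions, it does so exactly once, say at $\theta_1$. Since $\rho=g_2'/g_1'$ is strictly monotone,
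$$
\int\{\rho-\rho(\theta_1)\}g_1'\Psi\ne0,
$$
a contradiction. So $\Sigma_{kk}\to\Sigma_{*kk}$, and $\mu_k(x)\to\mu_{*k}(x)$ almost everywhere. The coefficients of $\mu_k$ therefore converge.

*Bernoulli coordinates.* Write $\mu_k(x)=\alpha+\beta^\top x$, $v=\Sigma_{kk}$ and $\pi_v(z)=E\pi(z+\sqrt v\zeta)$. The success probability is $\pi_v(\alpha+\beta^\top x)$, and $\beta_*\ne0$ by (A2). We use the tail formula
$$
\pi_v(z)=1-\pi_v(-z)\sim e^{z+v/2}\qquad(z\to-\infty).\tag{A.13}
$$

Suppose $(\alpha,\beta,\sqrt v)$ were unbounded. After normalizing this vector, a subsequence of the success probabilities would converge almost everywhere to a probit function of an affine form, or to a $\{0,1\}$-valued function. Neither can equal $\pi_{v_*}(\alpha_*+\beta_*^\top x)$, which lies in $(0,1)$ and whose logarithm is asymptotically linear with nonzero slope along the ray $-\beta_*$.

So the parameters are bounded, and each limit point satisfies $\pi_v(\alpha+\beta^\top x)=\pi_{v_*}(\alpha_*+\beta_*^\top x)$ for all $x$. Apply (A.13) along rays in both directions. This gives $\beta=\beta_*$ and $\alpha\pm v/2=\alpha_*\pm v_*/2$, as required. If $\Sigma=\Sigma_0$, strict monotonicity of $\pi_v$ gives convergence of $\mu_k$ directly, without (A2).

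*The covariance.* The entry $\Sigma_{12}$ is now bounded. By Price's formula, the expected product of the statistics $s_1$ for the two responses is strictly increasing in $\Sigma_{12}$. Hence $\Sigma_{12}\to\Sigma_{*12}$. ∎

### A.4 Proof of Proposition 1

(i) Take one Bernoulli response with $p=0$ and $a=0$. Its success probability is $1/2$ for every $\Sigma$.

(ii) Take $q$ Bernoulli responses with $x\sim N(0,1)$ and $\mu_k(x)=x$. Let $\Sigma=vI+\mathbf 1\mathbf 1^\top$, and compare $v=1$ with $v=1+q^{-1/2}$. Assumptions (A1) and (A2) hold, and $d^2\ge(q-1)/(8q)$.

Given $x$ and the common factor $\phi\sim N(0,1)$, the responses are independent with common success probability $\pi_v(x+\phi)$. So $\mathrm{TV}$ is at most the total variation distance between the two laws of $(x,\pi_v(x+\phi))$. These laws depend on $q$ only through $v$, and their densities are continuous in $v$. By Scheffé's lemma, $\mathrm{TV}\to0$ as $q\to\infty$.

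(iii) Take $p=0$ and $J$ groups of $\lfloor J^{3/2}\rfloor$ responses each. In group $j$, let $\theta_k=\alpha+z_j$, where $z_j=2(\phi_j-\bar\phi)$ and the $\phi_j$ are independent $N(0,1)$. Compare $\alpha=0$ with $\alpha=q^{-1/2}\asymp J^{-5/4}$. Assumption (A1) holds, and $d=1$ because $\Sigma\mathbf 1=0$.

Let $z'$ be obtained from $z$ by adding $J\alpha$ to its largest coordinate. This map is injective and is piecewise a translation. It maps into the hyperplane that supports $z+\alpha\mathbf 1$. At the point $z'$, the ratio of the density of $z+\alpha\mathbf 1$ to that of $z'$ is
$$
\exp\big\{-(2J\alpha\max_jz_j+J^2\alpha^2-J\alpha^2)/8\big\}.
$$
This tends to one in probability. Hence the laws of $z'$ and $z+\alpha\mathbf 1$ are $o(1)$ apart in total variation.

With probability tending to one, $\max_jz_j\ge2\sqrt{\log J}$. On that event, each probit trial in the maximal group fails with probability at most $J^{-2}$, under both $z$ and $z'$. The group has $O(J^{3/2})$ trials. So the responses generated by $z$ and $z'$ can be coupled to agree with probability tending to one, and $\mathrm{TV}\to0$. ∎

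### A.5 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Choose $\rho_0$ so that, for parameters in $\Theta$, $\mathrm H_Q\le2\rho_0$ implies $d\le1/4$ and $d\lesssim \mathrm H_Q$. This is possible by Theorem 2. For such pairs, the Gaussian Kullback–Leibler divergence is $\lesssim d^2\lesssim\mathrm H_Q^2$. We may assume $\varepsilon\le\rho_0$, since otherwise the claim is trivial.

Let $\mathcal N$ be a maximal $3\varepsilon$-separated subset of $\Theta$. The assumed estimator identifies each point of $\mathcal N$ with probability at least $1/2$. By Fano's inequality, a ball of radius $\rho\in[\varepsilon,\rho_0]$ contains at most $e^{Kn\rho^2}$ points of $\mathcal N$. The covering assumption extends this bound to $\rho>\rho_0$. By Theorem 2, the same bound holds for the mixed-type Hellinger distance $\mathrm H$, with a different constant.

For two laws at distance $\rho$, there is a test based on $n'$ observations whose error probability is at most $e^{-cn'\rho^2}$ under every law within $\rho/4$ of either one [2]. Following [2], run these tests on all pairs in $\mathcal N$. Select the point that minimizes the largest distance to a point that beats it.

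Let $\vartheta^\circ\in\mathcal N$ be nearest to the truth, so that its distance from the truth is $\lesssim\varepsilon$. Take $K_1$ large. A union bound over dyadic shells bounds the probability that $\vartheta^\circ$ loses to a point farther than $K_1\varepsilon$ by
$$
\sum_{l\ge0}\exp\{(Kn-cn')4^lK_1^2\varepsilon^2\}.
$$
This is at most $e^{-n\varepsilon^2}$ when $n'/n$ is a large enough constant. Outside this event, the selected point is within $K_1\varepsilon$ of $\vartheta^\circ$. Theorem 2 converts the bound back to $\mathrm H_Q$. ∎

*Proof of Theorem 4.* We use the untruncated prior restricted to the truncation set, which gives the same posterior. Put $\lambda=\log p+q\log n$, so that $s_0\lambda\le n\varepsilon_n^2$.

Call a row *large* if $|b_j|>(pn^4)^{-1}$. With $v'=\min(v,1)/2$, we have $E\xi_j^{v'}<\infty$. For large $n$, the prior probability that a given row is large is therefore at most
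$$
E\min(1,q\tau\xi_jp^2n^8)\le Ke^{-v'(A_0-9)\lambda}\le e^{-2\lambda}.\tag{A.14}
$$

*Prior mass.* By (A.14), with probability at least $1/2$ no null row is large. Restricting to $\tau\xi_j\in[n^2,2n^2]$ shows that each nonzero row lies within $n^{-3}$ of its true value with probability at least $e^{-K\lambda}$. The same holds for $a$.

In case (B3a), the prior density near $\Sigma_0$ is at least $e^{-Kq^2\log(2q)}$, and we place every entry of $\Sigma$ within $n^{-3}$ of its true value. In case (B3b), we place every loading within $n^{-4}$ of its true value and require $\psi_k-\psi_{0k}\in[n^{-4},2n^{-4}]$. Either event has probability at least $n^{-KD_\Sigma}$.

For large $n$, the intersection of all these events lies in the truncation set. Since
$$
d\le|a-a_0|+\sum_j|b_j-b_{0j}|+\|\Sigma-\Sigma_0\|_F,
$$
the set $\{d\le1/n\}$ has prior mass at least $e^{-K_1n\varepsilon_n^2}$.

On this set, Theorem 2 shows that the $n$-sample likelihood ratio is within $Kn^{-1/2}$ of one in $L^1$. By Markov's inequality, the denominator of the posterior exceeds $\frac12e^{-K_1n\varepsilon_n^2}$ with probability tending to one.

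*Entropy.* Let $\Theta_n$ be the part of the truncation set with at most $l=\lceil(K_1+1)n\varepsilon_n^2/\lambda\rceil$ large rows. By (A.14), its complement has prior mass at most
$$
(pe^{-2\lambda})^l\le e^{-(K_1+1)n\varepsilon_n^2}.
$$
The distance $\mathrm H$ is at most the Hellinger distance between the laws of $(x,\theta)$. On $\Theta_n$ we have $\Sigma\succeq n^{-4}I$, so deleting all rows that are not large changes the latter law by $O(n^{-2})$. The remaining parameters are bounded by $n^2$ and can be rounded to a grid of polynomially small mesh. Hence the $\varepsilon_n$-entropy of $\Theta_n$ under $\mathrm H$ is
$$
\lesssim l\log(2p)+(lq+q+D_\Sigma)\log n\lesssim n\varepsilon_n^2 .
$$

*Conclusion.* By [10, Theorem 7.1], this entropy bound yields, for every large enough $K_2$, tests of $\vartheta_0$ against $\Theta_n\cap\{\mathrm H>K_2\varepsilon_n\}$ with both error probabilities at most $e^{-cK_2^2n\varepsilon_n^2}$. Together with the bounds on the denominator and on the mass outside $\Theta_n$, this gives
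$$
E_{\vartheta_0}\Pi\big(\mathrm H(P_\vartheta,P_{\vartheta_0})>K_2\varepsilon_n\ \big|\ \text{data}\big)\to0 .
$$
Theorem 2 puts no condition on $\vartheta$. Since $\varepsilon_n\to0$, the inequality $\mathrm H\le K_2\varepsilon_n$ implies $d(\vartheta,\vartheta_0)\lesssim\varepsilon_n$. ∎
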